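# MULTI-CATEGORY SUPPORT VECTOR MACHINES WITH MANY CLASSES: COLLAPSE IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The $L_1$-norm multi-category support vector machine (L1MSVM) minimizes a Fisher consistent hinge loss whose known failures are associated with low-dimensional inputs. We show that, when the number $k$ of classes is large, this loss fails in every dimension. Fix any class distributions and any linear space of decision functions satisfying a moment inequality, and perturb equal class proportions slightly at random. With high probability, every near-minimizer of the hinge risk then has accuracy at most $(\log k)^{O(1)}/k$. This includes Gaussian models whose Bayes error tends to zero, and it holds for every Fisher consistent reinforced hinge loss. In a model with one marker gene per class, an explicit inequality identifies classes that are absent from the entire L1MSVM solution path. There the critical relative imbalance is of order $1/k$, and we find the limiting accuracy in the critical window.

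*Key words and phrases:* Class imbalance, Fisher consistency, hinge loss, $L_1$-norm, masking, solution path.

## 1. Introduction

Among multi-category support vector machines (MSVMs), that of Lee, Lin and Wahba (2004) is distinguished by Fisher consistency: minimizing its risk over all measurable functions gives the Bayes rule. The earlier machine of Weston and Watkins (1999) lacks this property; see Tewari and Bartlett (2007). Liu and Yuan (2011) embedded the Lee–Lin–Wahba loss in a family of reinforced losses and determined which of them are Fisher consistent. Wang and Shen (2006) computed the solution path of its $L_1$-penalized linear version, L1MSVM, and Wang and Shen (2007) developed a learning theory for it.

Wang and Shen (2006) close by asking how L1MSVM can be carried to problems with more classes and more genes. Their concern is computational. There is also a statistical question: when $k$ is large, does the path contain a good classifier?

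Several warnings are known. Hastie, Tibshirani and Buja (1994) discussed the masking of classes by linear regression. Zhang, Liu, Wu and Zhu (2008) reported a test error of 0.558 for L1MSVM, against a Bayes error of 0.387, with five classes and two relevant features. Closest to our work, Doğan, Glasmachers and Igel (2016) showed that machines such as that of Lee, Lin and Wahba can perform poorly in low-dimensional feature spaces; see also Fathony et al. (2018). Long and Servedio (2013) constructed separable distributions on which another consistent loss has error bounded away from zero. Daniely, Sabato and Shalev-Shwartz (2012) proved that randomly labeled trees and output codes fail when $k$ greatly exceeds the dimension. These findings concern low dimension or specially constructed distributions. The upper bounds of Awasthi, Mao, Mohri and Zhong (2022) for restricted function classes contain a gap term, and do not decide whether failure occurs.

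We prove that failure is typical, nearly total, and independent of dimension. Theorem 1 bounds the number of classes that a near-minimizer of the hinge risk can recognize. Its only distributional assumption concerns the pooled input distribution; the relation between input and label is arbitrary. Theorems 2–4 treat a model that should favor L1MSVM, in which every class has its own marker gene. They cover all values of the tuning parameter, locate the transition from success to failure, and pass from the population to the sample.

The proof of Theorem 1 uses random thinning, as in Maurey's method (Pisier (1981)), and couples it with the exponential autoregression of Gaver and Lewis (1980). Perturbing an arbitrary instance at random follows Spielman and Teng (2004), although here it exposes a failure.

Section 2 sets up the problem, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

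## 2. Methodology

Let $Y\in\{1,\ldots,k\}$ have proportions $\pi_c>0$. Let $P_c$ be the law of the input $X$ given $Y=c$, with expectation $E_c$. Let $\mathcal H$ be a linear space of functions that contains the constants, and put $\mathcal F=\{f\in\mathcal H^k:\sum_cf_c=0\}$. The rule is $\Phi_f(x)=\arg\max_cf_c(x)$, with ties broken in any way. We measure it by

$$\mathrm{Acc}(f)=P(\Phi_f(X)=Y),\qquad N(f)=\sum_{c=1}^kP_c(\Phi_f(X)=c).$$

Thus $N(f)$ is the effective number of classes recognized. It is 1 for a constant rule and $k$ for a perfect one.

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The reinforced hinge risk is

$$\mathcal R(f)=E\Big[\gamma\,(k-1-f_Y(X))_++(1-\gamma)\sum_{c\ne Y}(1+f_c(X))_+\Big].\tag{2.1}$$

We take $0\le\gamma\le1/2$, the Fisher consistent range. The Lee–Lin–Wahba loss has $\gamma=0$.

L1MSVM takes $\gamma=0$ and affine $f_c$ on $\mathbb R^p$. It minimizes the sample version of (2.1), subject to the absolute values of all slopes summing to at most $s$. A minimizer of (2.1) itself under this constraint is called a *population solution* at $s\in[0,\infty]$.

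Let $\bar P=k^{-1}\sum_cP_c$, with expectation $\bar E$, and put $\|h\|=\bar E|h|$.

**Assumption A.** There are $m\ge2$ and $K<\infty$ such that $(k\,\bar E|h|^m)^{1/m}\le K\|h\|<\infty$ for every $h\in\mathcal H$.

Taking $h=1$ shows that $K\ge1$. For $m=\log k$ the factor $k^{1/m}$ equals $e$, so the assumption is an ordinary comparison of moments. It prevents a function in $\mathcal H$ from concentrating on a set of probability $1/k$. In the standard models of Section 4, $K$ is a power of $\log k$, whatever the dimension.

## 3. Collapse of the Classifier

### 3.1. General distributions

**Theorem 1.** *Suppose that $P_1,\ldots,P_k$ and $\mathcal H$ satisfy Assumption A. Let $\delta,\epsilon\in(0,1]$ and $M=K(1+3\delta\log k)$. Let $\pi_c$ be proportional to $1+\delta U_c$, where $U_1,\ldots,U_k$ are independent standard exponential variables. With probability at least $1-\epsilon$, every $f\in\mathcal F$ such that*

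$$\mathcal R(f)\le\inf_{\mathcal F}\mathcal R+\frac{\delta}{128M^2}\tag{3.1}$$

*satisfies*

$$\max\{N(f),\ k\,\mathrm{Acc}(f)\}\le\frac{C\,M^{10}\log k}{\epsilon\,\delta^2},\tag{3.2}$$

*where $C$ is a universal constant.*

For example, suppose that $K$ is a power of $\log k$, and take $\delta=\epsilon=(\log k)^{-2}$. The ratio of the largest to the smallest proportion then tends to 1 in probability. Nevertheless, only $(\log k)^{O(1)}$ classes are recognized.

**Remark A.** The conclusion holds simultaneously for all $f$ satisfying (3.1). It therefore applies to any estimator that comes this close to minimizing the hinge risk, whatever its penalty, sample size or algorithm. There is no conflict with Fisher consistency. If $Y$ is a function of $X$ and $\mathcal H$ contains the indicator of a class, then $K\ge k$.

### 3.2. The entire solution path

Theorem 1 leaves open that a small $s$ might help, by keeping the fit away from the minimum. We examine this in the *marker model*

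$$X=re_Y+Z,\qquad Z\sim N(0,I_p),\quad p\ge k,\quad r>0.\tag{3.3}$$

Here $Z$ is independent of $Y$ and $e_c$ is the $c$th unit vector. Gene $c$ is elevated in class $c$, and the last $p-k$ genes are irrelevant. In the rest of this section $\gamma=0$. Let $\phi$ and $Q$ be the standard normal density and upper tail, and let $\pi_*=\max_c\pi_c$.

**Theorem 2.** *In model (3.3), let $t>0$ satisfy $\sqrt2\,r\pi_*\le tQ(t)(1-\pi_*)$. If*

$$\sum_{j=1}^k(\pi_j-\pi_c)_+>\Big(1+\frac{\sqrt2\,r}{t}\Big)\pi_*,\tag{3.4}$$

*then $f_c\equiv-1$ in every population solution at every $s\in[0,\infty]$. In particular, class $c$ is never predicted.*

Put $\tau=\sqrt{2\log k}$ and let $r=\rho\tau$ with $\rho>1$ fixed. The rule $\arg\max_{c\le k}x_c$ then has accuracy tending to 1. Consider the proportions

$$\pi_c\propto1+\delta c/k,\qquad0<\delta\le1.\tag{3.5}$$

For large $k$ we may take $t=\sqrt{\log k}$. If the $N$th most frequent class is predicted anywhere on the path, Theorem 2 gives $N(N-1)\delta/(2k)\le2(1+2\rho)$. Hence

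$$\mathrm{Acc}(f)=O\big((k\delta)^{-1/2}\big)\quad\text{uniformly over the population path.}\tag{3.6}$$

### 3.3. The critical imbalance

By (3.6), the whole path fails when $k\delta\to\infty$. The next result shows that the scale $1/k$ and the exponent $1/2$ are exact.

**Theorem 3.** *In model (3.3), let $k\to\infty$ and $r=\rho\tau$, with $\rho>1$ fixed. Suppose that $k\pi_c=1+\theta_c/k$ with $\max_c|\theta_c|=O(1)$. Define*

$$a_c=(1+1/\rho)(\theta_c-\theta_*)_+,$$

*where $\theta_*$ is determined by $k^{-1}\sum_ca_c=1$. Then any population solutions $f$ at $s=\infty$ satisfy*

$$\max_c\big|1+f_c(X)-a_c(1+X_c/\tau)\big|\to0\tag{3.7}$$

*in $P_y$-probability, uniformly in $y$. In particular, under (3.5) with $k\delta\to\Theta\in[0,\infty)$,*

$$\mathrm{Acc}(f)\to\min\Big\{1,\ \frac{\rho-1}{\rho+1}\,\omega\big((1+1/\rho)\Theta\big)\Big\},\tag{3.8}$$

*where $\omega(0)=\infty$, $\omega(x)=1/2+1/x$ for $0<x\le2$, and $\omega(x)=\sqrt{2/x}$ for $x\ge2$.*

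### 3.4. The sample path

**Theorem 4.** *Fix $k,r,\pi$ and $t$ as in Theorem 2, and let $\mathcal C$ be the set of classes satisfying (3.4). Draw $n$ independent observations from (3.3) with $p=p_n$. Let $d_n\ge1$ satisfy $d_n\log p_n=o(n)$. Then*

$$\sup_{\hat f}P\big(\Phi_{\hat f}(X)\in\mathcal C\mid\text{sample}\big)\to0$$

*in probability. The supremum is over all L1MSVM solutions, at all $s$, that select at most $d_n$ features.*

**Remark B.** The result is uniform in $s$, so it covers cross-validation and every other tuning rule. For fixed $p$ it covers all solutions. For growing $p$, a solution can recover the classes in $\mathcal C$ only by selecting at least of order $n/\log p$ features, although just $k$ are relevant.

## 4. Examples

In this section $k\ge8$, and $C$ denotes universal constants. In Sections 4.1 and 4.2 we apply Theorem 1 with $m=\log k$ and $\delta=\epsilon=1/\log k$.

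### 4.1. Gaussian discriminant analysis

Let $P_c=N(\mu_c,\Sigma)$ in any dimension, with $\Sigma$ nonsingular, and let $\mathcal H$ consist of the affine functions. Suppose that the Mahalanobis distances between distinct means lie in $[d_0,d_1]$. If $h\in\mathcal H$ has within-class standard deviation $\sigma$, then for all $c,j$,

$$(E_c|h|^m)^{1/m}\le|h(\mu_j)|+(d_1+\sqrt m)\sigma\le(1+2d_1+2\sqrt m)E_j|h|.$$

So Assumption A holds with $K=C(d_1+\sqrt{\log k})$.

Take $d_0=8\sqrt{\log k}$ and $d_1=8\log k$. For every such arrangement of means, the near-minimizers in Theorem 1 have accuracy at most $C(\log k)^{14}/k$, with probability at least $1-1/\log k$.

The inconsistent Weston–Watkins loss $\sum_{c\ne y}(1-f_y+f_c)_+$ succeeds on the same problems. Take $f_c=4d_0^{-2}\mu_c^T\Sigma^{-1}(x-\mu_c/2)$, centered to sum to zero. A class at distance $d$ from the true class contributes at most $4d\,d_0^{-2}e^{-d^2/32}\le k^{-2}$ to the expected loss. The minimal risk is therefore at most $1/k$. Since this loss dominates the error indicator, every $f$ with excess risk $o(1)$ has accuracy tending to 1.

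### 4.2. Log-concave inputs and polynomial bases

For a log-concave law $\bar P$ and a polynomial $h$ of degree at most $D$, Carbery and Wright (2001) give $(\bar E|h|^m)^{1/m}\le(Cm)^D\|h\|$. Thus $K=e(C\log k)^D$ is admissible for any labeling.

The accuracy in Theorem 1 then tends to zero whenever $D\le\log k/(11\log\log k)$. This includes the linearly separable problem in which $\bar P=N(0,I_k)$ and $Y=\arg\max_cX_c$. No polynomial basis of fixed degree repairs the method.

### 4.3. A numerical instance

In (3.3), take $k=1000$ and $r=6$. Let ten classes have proportion $2/1010$ and the others $1/1010$. The rule $\arg\max_{c\le k}x_c$ has error at most $999\,Q(6/\sqrt2)<0.012$.

The value $t=2.2$ is admissible in Theorem 2, since $\sqrt2r\pi_*<0.017$ and $tQ(t)(1-\pi_*)>0.030$. For each smaller class, the left side of (3.4) is $5\pi_*$ and the right side is below $4.86\pi_*$. Every point of the population path therefore has accuracy below 2%, while the Bayes accuracy exceeds 98.8%.

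## 5. Conclusions

With many classes, minimizing a Fisher consistent reinforced hinge risk over a standard linear space typically discards almost all of them. High dimension, well separated classes and unlimited data do not prevent this. In the marker model, neither does the choice of tuning parameter.

The results have limits. Theorem 1 is informative only for very large $k$, and we have not optimized its exponent. It requires $\delta\gg k^{-1/2}$; we do not know whether the threshold $1/k$ of the marker model holds more generally. Outside that model, we do not exclude success by estimators penalized strongly enough to violate (3.1). Theorem 4 does not cover fits that select of order $n/\log p$ features or more.

## Appendix

Throughout we put $g_c=(1+f_c)/k$, and call $g\in\mathcal H^k$ *feasible* if $\sum_cg_c=1$.

### Proof of Theorem 1

The idea is as follows. If many classes with small $g_c$ contribute to the fit, we can retain a random subset of them and scale it up at little cost. Raising the weights of the retained classes then improves the optimal value. The weights can be changed in this way without changing their joint law, so such an improvement must be rare.

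We may assume that the right side of (3.2) is below $k$. For $C$ large, this gives $k\ge144M^3$ and $k^{-2}\le\epsilon/2$. Below, $C_1,C_2,\ldots$ are universal constants.

Let $\psi(x)=x-\gamma(x-1)_+$. For any $g\in\mathcal H^k$ and $q\in[1,\infty)^k$, define

$$G_y(g)=E_y\Big[\psi(g_y)-(1-\gamma)\sum_{c\ne y}(g_c)_-\Big],$$

$$G(q,g)=\sum_yq_yG_y(g),\qquad V(q)=\sup_{g\text{ feasible}}G(q,g).$$

For feasible $g$, the conditional risk in class $y$ is $k(1-G_y(g))$, so $G_y(g)\le1$. Considering constant $g$ as well, we get

$$q_*\le V(q)\le\sum_yq_y,\qquad q_*=\max_yq_y.$$

The function $V$ is convex and measurable.

Put $q_y=1+\delta U_y$ and $\Omega=\{\max_yU_y\le3\log k\}$. Then $P(\Omega^c)\le k^{-2}$. On $\Omega$ we have $Kq_*\le M$. Since $\mathcal R(f)=k-kG(q,g)/\sum_yq_y$, condition (3.1) implies on $\Omega$ that

$$G(q,g)\ge V(q)-\epsilon_0>0,\qquad\epsilon_0=\frac{\delta}{128M}.\tag{A.1}$$

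Assumption A says that $\sum_yE_y|h|^m\le(K\|h\|)^m$. Consequently, with $u=K\|h\|$,

$$E_y|h|\le(E_yh^2)^{1/2}\le u,\qquad\sum_yP_y(|h|>u)\le1,\qquad\sum_yE_y(|h|-u)_+\le u.\tag{A.2}$$

*Step 1. A priori bounds.* Let $q\in[1,\infty)^k$ be arbitrary, with $\varrho=Kq_*\le k/12$. Let $g$ be feasible with $G(q,g)\ge0$. Put

$$A=\sum_c\|g_c\|,\qquad\nu=\sum_yq_y\sum_{c\ne y}E_y(g_c)_-.$$

By (A.2), $0\le G(q,g)\le\varrho A-\nu/2$. Hence $k\sum_c\bar E(g_c)_-\le\nu+KA\le3\varrho A$. Feasibility gives $A=1+2\sum_c\bar E(g_c)_-\le1+A/2$. Using also $|\psi(x)|\le|x|$, we obtain

$$A\le2,\qquad\sum_c\bar E(g_c)_-\le\frac{6\varrho}{k},\qquad\sum_y|G_y(g)|\le6\varrho,\qquad V(q)\le2\varrho.\tag{A.3}$$

If instead $\varrho>k/12$, then $V(q)\le k\varrho\le144\varrho^3/k$. So for every $q$,

$$V(q)\le2\varrho+144\varrho^3/k.\tag{A.4}$$

*Step 2. Restoring feasibility.* For a constant $u\ge0$ we have $(1+u)\psi(x/(1+u))\ge\psi(x)$. Dividing $g$ by $1+u$ therefore shows that

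$$G(q,g)\le(1+u)V(q)\quad\text{if }\sum_cg_c=1+u.\tag{A.5}$$

The slopes of $\psi$ lie in $[1/2,1]$. So adding $e\in\mathcal H$ to coordinate $j$ changes $G(q,g)$ by at least

$$q_jE_j(e_+/2-e_-)-(1-\gamma)\sum_{y\ne j}q_yE_ye_-.\tag{A.6}$$

Suppose now that $\sum_cg_c=1+h$. Add $e=u-h$ to the first coordinate, where $u=K\|h\|$. By (A.2) and (A.6), $G$ decreases by at most $q_*u\le uV(q)$. Then (A.5) gives

$$G(q,g)\le(1+2K\|h\|)V(q)\quad\text{if }\sum_cg_c=1+h.\tag{A.7}$$

*Step 3. A criterion for collapse.* Fix $0<\eta\le(1024M^5)^{-1}$. For feasible $g$, define

$$\mathcal L=\{c:\|g_c\|\le\eta\},\qquad h_{\mathcal L}=\sum_{c\in\mathcal L}g_c,\qquad\Gamma(g)=\sum_{c\in\mathcal L}(E_cg_c)_+.$$

We claim that on $\Omega$, if (A.1) holds and $\Gamma(g)\le1/(16M)$, then

$$\max\{N(f),k\,\mathrm{Acc}(f)\}\le9M/\eta.\tag{A.8}$$

Let $g^0$ be $g$ with the coordinates in $\mathcal L$ set to zero. Put $\nu_{\mathcal L}=\sum_yq_y\sum_{c\in\mathcal L\setminus\{y\}}E_y(g_c)_-$. Since $\psi(x)\le x$,

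$$G(q,g^0)\ge G(q,g)-(M/K)\Gamma(g)+(1-\gamma)\nu_{\mathcal L}.$$

Let $e=h_{\mathcal L}+u$, where $u=\sqrt{M\eta}/2$. We have $(x+u)_-\le x^2/(4u)$, so for each $y$,

$$e_-\le\sum_{c\in\mathcal L\setminus\{y\}}(g_c)_-+I(y\in\mathcal L)\frac{g_y^2}{4u}.$$

As $\sum_{c\in\mathcal L}\|g_c\|^2\le2\eta$, it follows that $\sum_yq_yE_ye_-\le\nu_{\mathcal L}+M^2\eta/(2u)$. Also $\bar Ee_-\le\bar E(h_{\mathcal L})_-\le6M/k$ by (A.3).

Add $e$ to coordinate $j$ of $g^0$. The resulting coordinates sum to $1+u$. Apply (A.5) and (A.6), use $1\le q_j\le M$, and average over $j$. The terms in $\nu_{\mathcal L}$ cancel, leaving

$$(1+u)V(q)\ge G(q,g)-\frac MK\Gamma(g)+\frac12\bar E(h_{\mathcal L})_+-\frac{6M^2}k-\frac{M^2\eta}{2u}.$$

By (A.1) and $V(q)\le2M$,

$$K\|h_{\mathcal L}\|\le2K\epsilon_0+2M\Gamma(g)+\frac{18M^3}k+4M^{5/2}\sqrt\eta\le\frac12.$$

Hence $\sum_yP_y(|h_{\mathcal L}|>1/2)\le1$ by (A.2).

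At most $2/\eta$ classes lie outside $\mathcal L$. Where $|h_{\mathcal L}|\le1/2$, their scores sum to at least $1/2$, so the winning score is at least $\eta/4$. Therefore

$$N(f)\le1+\sum_yP_y(g_y\ge\eta/4)\le1+8K/\eta.$$

Since $k\,\mathrm{Acc}(f)\le q_*N(f)\le(M/K)N(f)$, this proves (A.8).

*Step 4. A perturbation that preserves the law of the weights.* Fix $0<\alpha\le1/2$. Take Bernoulli$(\alpha)$ variables $\xi_y$ and standard exponential variables $W_y$, independent of each other and of $U$. Put

$$U'_y=(1-\alpha)U_y+\xi_yW_y,\qquad q'_y=1+\delta U'_y.$$

The Laplace transform of $U'_y$ is

$$\frac1{1+(1-\alpha)z}\Big(1-\alpha+\frac\alpha{1+z}\Big)=\frac1{1+z}.$$

Thus $q'$ has the same law as $q$. Write $E'$ for expectation given $U$, and put $\Delta=E'V(q')-V(q)$. Then

$$E\Delta=0.\tag{A.9}$$

Let $\tilde q_y=E'q'_y=q_y+\delta\alpha(1-U_y)$. For every feasible $g$ we have $E'V(q')\ge G(\tilde q,g)$. On $\Omega$, if $G(q,g)\ge0$, then (A.3) gives

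$$G(\tilde q,g)\ge G(q,g)-b,\qquad b=18\delta\alpha M\log k.\tag{A.10}$$

Letting $G(q,g)$ approach $V(q)$ shows that $\Delta\ge-b$ on $\Omega$.

Off $\Omega$, the inequalities $G_y(g)\le1$ and $G(q,g)\ge0$ give

$$\sum_y|G_y(g)|\le k+\sum_yq_y(1-G_y(g))\le2\sum_yq_y.$$

Hence $\Delta\ge-2\delta\alpha k(1+\max_yU_y)^2$, and

$$E[\Delta;\Omega^c]\ge-2\delta\alpha k^2E[(1+U_1)^2;U_1>3\log k]\ge-C_1\delta\alpha.\tag{A.11}$$

*Step 5. Thinning.* Fix $U\in\Omega$, and suppose that some feasible $g$ satisfies (A.1) and has $\Gamma(g)>1/(16M)$. Let $J=\{c\in\mathcal L:E_cg_c>0\}$. Using the variables $\xi_c$ of Step 4, put $g'_c=\xi_cg_c/\alpha$ for $c\in J$, and $g'_c=g_c$ otherwise.

For $c\ne y$, the variables $q'_y$ and $\xi_c$ are independent. So $E'[q'_yE_y(g'_c)_-]=\tilde q_yE_y(g_c)_-$. For $y\in J$,

$$E'[q'_yE_y\psi(g'_y)]=\{\tilde q_y+\delta(1-\alpha)\}\,E_y[g_y-\gamma(g_y-\alpha)_+].$$

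The factor in braces is at most $2M/K$, and $(x-\alpha)_+\le x^2/(4\alpha)$. Summing, and using (A.2) and $\psi(x)\le x$, we get

$$E'G(q',g')\ge G(\tilde q,g)+\frac\delta2\Gamma(g)-\frac{M^2\eta}\alpha.\tag{A.12}$$

The coordinates of $g'$ sum to $1+h$, where $h=\sum_{c\in J}(\xi_c/\alpha-1)g_c$. By Assumption A,

$$\bar E\max_{c\in J}|g_c|\le\Big(\sum_{c\in J}\bar E|g_c|^m\Big)^{1/m}\le K\eta.$$

The Minkowski and Cauchy–Schwarz inequalities then give

$$(E'\|h\|^2)^{1/2}\le\bar E\Big(\frac1\alpha\sum_{c\in J}g_c^2\Big)^{1/2}\le\Big(\frac A\alpha\,\bar E\max_{c\in J}|g_c|\Big)^{1/2}\le\Big(\frac{2K\eta}\alpha\Big)^{1/2}.$$

Next, $Kq'_*\le M+K\delta\max_yW_y$, whose $L_6$-norm is at most $C_2M$. By (A.4) and $k\ge M^2$, we have $(E'V(q')^2)^{1/2}\le C_3M$.

Apply (A.7) to $(q',g')$, take expectations, and use (A.1), (A.10) and (A.12). This gives

$$\Delta\ge\frac\delta{32M}-\epsilon_0-b-\frac{M^2\eta}\alpha-C_4M^{5/2}\sqrt{\eta/\alpha}.$$

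Choose $\eta=c_0\alpha\delta^2/M^7$, with $c_0\le1/1024$ a sufficiently small universal constant. Then $\Delta\ge\delta/(64M)-b$.

*Step 6. Conclusion.* Let $\mathcal B=\Omega\cap\{\Delta\ge\delta/(64M)-b\}$. By (A.9), (A.11) and the bound $\Delta\ge-b$ on $\Omega$,

$$P(\mathcal B)\le\frac{64M}\delta(b+C_1\delta\alpha)\le C_5\alpha M^2\log k,$$

where we take $C_5\ge1$. Set $\alpha=\epsilon/(2C_5M^2\log k)$. Then $\Omega\setminus\mathcal B$ has probability at least $1-\epsilon$. On this event, Step 5 shows that every feasible $g$ satisfying (A.1) has $\Gamma(g)\le1/(16M)$. Now (A.8) gives (3.2). $\square$

### Preliminaries for the marker model

From now on $g_c(x)=b_c+w_c^Tx$, so the constraint is $\sum_c\|w_c\|_1\le s/k$. Put

$$\ell(g)=\sum_cE[I(Y\ne c)(g_c)_+],\qquad|g_c|=|b_c|+\|w_c\|_2,\qquad|g|=\sum_c|g_c|.$$

For feasible $g$ we have $\ell(g)=\mathcal R(f)/k$. We use two facts.

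(a) Deleting the coefficients of the irrelevant genes preserves the constraints. By Jensen's inequality it strictly decreases $\ell$, unless those coefficients were all zero. So population solutions involve only the first $k$ genes.

(b) There are $c_1>0$ and $c_2$, depending only on $k,r,\pi$, such that $\ell(g)\ge c_1|g|-c_2$ for feasible $g$. To see this, rotate the irrelevant coordinates so that $g$ involves at most $2k$ coordinates. This changes neither $|g|$ nor the law of $(g(X),Y)$. On the finite-dimensional space $\{\sum_cg_c=0\}$, the function $\ell$ is continuous and positively homogeneous. It vanishes only if every $g_c\le0$, that is, only at zero. Finally, subtracting $1/k$ from each coordinate of a feasible $g$ changes $\ell$ and $|g|$ by at most 1.

In particular, population solutions exist and lie in a compact set that does not depend on $s$ or $p$.

### Proof of Theorem 2

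By (a), take $p=k$. For affine $h$, define

$$F_c(h)=\pi_cE_ch-\sum_{y\ne c}\pi_yE_yh_-=\pi_cE_ch_+-Eh_-.$$

This is concave and positively homogeneous, and $\ell(g)=1-\sum_cF_c(g_c)$ for feasible $g$.

*Optimality conditions.* Let $g$ be a solution. The objective is finite and the constraints are polyhedral, so there are Lagrange multipliers $\lambda\ge0$, $B\in\mathbb R$ and $\zeta\in\mathbb R^k$, with $\lambda=0$ if $s=\infty$. By homogeneity, for every $c$ and every $h=b+w^Tx$,

$$F_c(h)-\lambda\|w\|_1\le Bb+\zeta^Tw,\quad\text{with equality at }h=g_c.\tag{A.13}$$

Taking $h=1$, and then summing the equalities, gives $\pi_*\le B\le\sum_cF_c(g_c)$.

Let $\mathcal A=\{c:w_c\ne0\}$ and $\sigma_c=\|w_c\|_2$. For $c\in\mathcal A$, put $v_c=w_c/\sigma_c$, $t_c=b_c/\sigma_c$, and

$$p_{cc}=1,\qquad p_{cj}=Q(t_c+rv_{cj})\ \ (j\ne c),\qquad D_c=\sum_{j\ne c}\pi_j\phi(t_c+rv_{cj}).$$

Differentiating $F_c$ at $g_c$ in (A.13) gives

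$$\sum_j\pi_jp_{cj}=B,\qquad S_{cj}:=r\pi_jp_{cj}-D_cv_{cj}\in\zeta_j+\lambda\,\partial|w_{cj}|.\tag{A.14}$$

*A budget for the multipliers.* Suppose that $\mathcal A$ is nonempty, and put $\kappa_j=\zeta_j-\lambda$. Then $S_{cj}\ge\kappa_j$.

If gene $j$ is selected, some $w_{lj}$ is negative, and $\kappa_j=S_{lj}>0$. If it is not selected, then $S_{cj}=r\pi_jp_{cj}>0$. In both cases $S_{cj}\ge(\kappa_j)_+$.

Since $\sum_cw_c=0$, some $c\in\mathcal A$ has $\sum_jv_{cj}\ge0$. For this $c$,

$$\sum_j(\kappa_j)_+\le\sum_jS_{cj}=rB-D_c\sum_jv_{cj}\le rB.\tag{A.15}$$

*Exchanging two genes.* Let $c\in\mathcal A$ and $j\ne c$. Let $h$ be $g_c$ with the coefficients of $x_c$ and $x_j$ exchanged. By the symmetry of (3.3),

$$F_j(h)-F_c(g_c)=(\pi_j-\pi_c)\{E_cg_c+E_j(g_c)_-\}.$$

Applying (A.13) to $h$ and class $j$ gives

$$(\zeta_j-\zeta_c)(w_{cc}-w_{cj})\ge(\pi_j-\pi_c)\{E_cg_c+E_j(g_c)_-\}.\tag{A.16}$$

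The expression in braces is at least $E_cg_c-E_jg_c=r(w_{cc}-w_{cj})$.

Suppose that $\pi_j>\pi_c$. By (A.13), $F_j(g_c)\le F_c(g_c)$, that is, $\pi_jE_j(g_c)_+\le\pi_cE_c(g_c)_+$. This forces $w_{cj}<w_{cc}$. We claim that

$$\kappa_j\ge r(\pi_j-\pi_c).\tag{A.17}$$

If gene $c$ is selected, then $\kappa_c>0$, and (A.16) proves the claim.

Otherwise $w_{cc}=0>w_{cj}$. Put $h^0=h-w_{cj}x_c=g_c-w_{cj}x_j$. Given $Y$, the term $w_{cj}X_c$ is independent of $h^0$ and has nonpositive mean. Jensen's inequality therefore gives $F_j(h^0)\ge F_j(h)$. Applying (A.13) to $h^0$, we get

$$\kappa_j|w_{cj}|\ge F_j(h)-F_c(g_c)\ge r(\pi_j-\pi_c)|w_{cj}|,$$

which proves the claim in this case too.

Combining (A.15) and (A.17) gives, for $c\in\mathcal A$,

$$\sum_j(\pi_j-\pi_c)_+\le B.\tag{A.18}$$

If $g_c$ is a nonzero constant, equality in (A.13) gives $B=\pi_c$ or $B=1$. In the first case $\pi_c=\pi_*$, and in either case (A.18) is immediate. So (A.18) holds whenever $g_c\not\equiv0$.

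*Bounding $B$.* Put

$$u=\frac{\sqrt2r\pi_*}{t(1-\pi_*)}\le Q(t),\qquad B_0=\pi_*+(1-\pi_*)u=\Big(1+\frac{\sqrt2r}t\Big)\pi_*.$$

Let $h$ be affine. Under $P_y$, write $h=a+\sigma Z_0$ with $Z_0$ standard normal. The variable $\chi=uI(Z_0<-t)/Q(t)$ lies in $[0,1]$ and has mean $u$. Therefore

$$E_y[uh_++(1-u)h_-]\ge E_y[(u-\chi)h]=\sigma u\phi(t)/Q(t)\ge\sigma ut.$$

Also $E_ch_+\le E_yh_++\sqrt2r\sigma$. Together these give $\pi_*E_ch_+-E_yh_-\le B_0E_yh$. Averaging over $y$ with weights $\pi_y$ yields $F_c(h)\le B_0Eh$. Hence

$$B\le\sum_cF_c(g_c)\le B_0.\tag{A.19}$$

By (A.18) and (A.19), condition (3.4) forces $g_c\equiv0$. Since $\max_jg_j\ge1/k$ everywhere, class $c$ is never predicted. $\square$

### Proof of Theorem 3

We keep the notation of the preceding proof, with $\lambda=0$. All error terms are uniform in the class indices and in the choice of solution. Put

$$q_j=k\pi_j=1+O(1/k),\qquad\beta=kB,\qquad z_j=k^2\zeta_j/r,\qquad d_c=kD_c/r.$$

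By (A.19) with $t=\sqrt{\log k}$, we have $\beta=O(1)$. Since $\lambda=0$, $B$ is the maximum of $\sum_cF_c(g_c)$ over feasible $g$. The choice $g_c=k^{-1}\{1+(x_c-\bar x)/(2\tau)\}$, where $\bar x=k^{-1}\sum_{j\le k}x_j$, gives $\beta\ge1+\rho/2-o(1)$.

Thus $\pi_*<B<1$ for large $k$. It follows that $g_c\equiv0$ for $c\notin\mathcal A$, and that $|\mathcal A|\ge2$.

For $c\in\mathcal A$, relations (A.14) and (A.16) become

$$\sum_jq_jp_{cj}=\beta,\qquad d_cv_{cj}=q_jp_{cj}-z_j/k,\tag{A.20}$$

$$(z_j-z_c)(v_{cc}-v_{cj})\ge(\theta_j-\theta_c)T_{cj}\qquad(j\ne c),\tag{A.21}$$

where $T_{cj}=r^{-1}\{t_c+rv_{cc}+E(t_c+rv_{cj}+Z_0)_-\}$.

We have $z_j\ge0$, because $\zeta_j=S_{cj}\ge0$. The sum $\sum_jv_{cj}$ is nonnegative for some $c\in\mathcal A$ and nonpositive for some $c\in\mathcal A$. So (A.20) also gives $k^{-1}\sum_jz_j=\beta$.

*First estimates.* Fix $c\in\mathcal A$. Since $\|v_c\|_2=1$, all but at most $\sqrt k$ indices have $|v_{cj}|\le k^{-1/4}$. The first equation in (A.20) gives

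$$(1-o(1))\,kQ(t_c+rk^{-1/4})\le\beta-q_c\le kQ(t_c-r).$$

We have $Q(x+e)/Q(x)\to1$ when $x=O(\tau)$ and $e\tau\to0$. Hence

$$(1-o(1))\tau\le t_c=O(\tau),\qquad kQ(t_c)\le\beta-1+o(1).\tag{A.22}$$

In particular $T_{cj}=O(1)$. The bound $\phi(x)\le(2\tau+1)Q(x)+k^{-4}$, valid for all $x$, gives $d_c=O(1)$.

*The $z_j$ are bounded.* Let $j$ maximize $z_j$, so that $z_j\ge\beta$. For $c\in\mathcal A\setminus\{j\}$ we must have $v_{cj}<0$. Otherwise (A.20) and (A.22) would give $0\le kd_cv_{cj}\le-1+o(1)$. Thus

$$w_{jj}=\sum_{c\in\mathcal A\setminus\{j\}}\sigma_c|v_{cj}|>0,$$

and $j\in\mathcal A$.

We claim that $v_{jj}$ is bounded away from zero. If $z_j\le k/2$, this follows from $d_jv_{jj}=q_j-z_j/k$. If $z_j>k/2$, every $c\in\mathcal A\setminus\{j\}$ satisfies

$$q_jQ(t_c-r|v_{cj}|)+d_c|v_{cj}|>1/2.$$

By (A.22) and $d_c=O(1)$, this requires $|v_{cj}|\ge c_3$ for a constant $c_3>0$. Then $w_{jj}\ge c_3\sum_{c\ne j}\sigma_c\ge c_3\sigma_j$, by the zero-sum constraint. This proves the claim.

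At least $k/2$ indices $l$ have $z_l\le2\beta$. Choose one with $l\ne j$ and $|v_{jl}|\le k^{-1/4}$. Applying (A.21) to the pair $(j,l)$ gives $(z_j-z_l)(v_{jj}-v_{jl})\le O(1)$. Hence $\max_jz_j=O(1)$.

*The limiting solution.* For $c\in\mathcal A$, (A.20) now gives $d_cv_{cc}=1+O(1/k)$. So $v_{cc}>0$ and $d_c\ge1-O(1/k)$. For $j\ne c$, we have $d_cv_{cj}\le q_jQ(t_c)$ if $v_{cj}\ge0$, and $d_c|v_{cj}|\le z_j/k$ otherwise. Therefore

$$v_{cj}=O(1/k),\qquad v_{cc}=1+O(1/k),\qquad d_c=1+O(1/k).$$

It follows that $p_{cj}=(1+o(1))Q(t_c)$ for $j\ne c$. By (A.20), $kp_{cj}=\beta-1+o(1)$ and $t_c=(1+o(1))\tau$.

Put $a'_j=z_j-\beta+1$. These numbers are bounded, their average is 1, and $kv_{cj}=-a'_j+o(1)$ for $j\ne c$. The constraint $\sum_cb_c=1$ gives $\tau\sum_c\sigma_c\to1$. The constraint $\sum_cw_{cj}=0$ gives first $\sigma_j=O(1/(k\tau))$, and then

$$k\tau\sigma_j=a'_j+o(1)\quad\text{for every }j.\tag{A.23}$$

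Since $T_{cj}=1+1/\rho+o(1)$, relation (A.21) becomes

$$a'_j-a'_c\ge(1+1/\rho)(\theta_j-\theta_c)-o(1),\qquad c\in\mathcal A.$$

Fix $c\in\mathcal A$ and define $\theta'$ by $a'_c=(1+1/\rho)(\theta_c-\theta')$. For $j\in\mathcal A$ the inequality also holds with $c$ and $j$ exchanged, and $a'_j\ge-o(1)$ by (A.23). For $j\notin\mathcal A$, (A.23) gives $a'_j=o(1)$, and then $\theta_j-\theta'\le o(1)$. In both cases

$$a'_j=(1+1/\rho)(\theta_j-\theta')_++o(1).$$

Averaging gives $k^{-1}\sum_j(\theta_j-\theta')_+=\rho/(1+\rho)+o(1)$. The convex function $x\mapsto k^{-1}\sum_j(\theta_j-x)_+$ equals $\rho/(1+\rho)$ at $\theta_*$ and vanishes at a bounded distance from it. Its slope near $\theta_*$ is therefore bounded away from zero. Hence $\theta'=\theta_*+o(1)$, and $a'_j=a_j+o(1)$.

For $c\in\mathcal A$ we have $1+f_c(X)=k\sigma_c(t_c+v_c^TX)$. Under any $P_y$, the variable $v_c^TX-X_c$ is normal with mean $O(r/k)$ and variance $O(1/k)$. Also $\max_{c\le k}|X_c|=O_P(\tau)$. For $c\notin\mathcal A$, we have $1+f_c\equiv0$ and $a_c=o(1)$. Together with (A.23), these facts give (3.7).

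*The accuracy.* Under (3.5), put $\kappa=(1+1/\rho)\Theta$. Then

$$a_c=\{a_*-\kappa(1-c/k)\}_++o(1),\qquad\text{where }\int_0^1(a_*-\kappa x)_+\,dx=1.$$

So $a_*=1+\kappa/2$ for $\kappa\le2$, and $a_*=\sqrt{2\kappa}$ for $\kappa\ge2$.

Given $Y=y$, (3.7) shows that $1+f_y(X)=(1+\rho)a_y+o_P(1)$. The maximum of $Z_c/\tau$ over any fixed positive fraction of the indices tends to 1, and so does $\max_{c\le k}|Z_c|/\tau$. Hence $\max_{c\ne y}(1+f_c(X))=2a_*+o_P(1)$.

The limiting accuracy is therefore the length of $\{x\in[0,1]:(1+\rho)(a_*-\kappa x)>2a_*\}$. This is (3.8). $\square$

### Proof of Theorem 4

Let $\ell_n$ be the sample version of $\ell$, and let $v(s)\le1$ be the population minimum at $s$.

*Uniform convergence.* Consider the sets $\{(x,y):y\ne c,\ h(x)>u\}$, where $h$ is affine and involves at most $d_n$ features. By Sauer's lemma, their shatter coefficient $S(n)$ satisfies

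$$\log S(n)\le\log k+d_n\log p_n+(d_n+1)\log\frac{en}{d_n+1}=o(n).$$

By the Vapnik–Chervonenkis inequality (Vapnik (1998)), the largest difference $e_n$ between their empirical and true probabilities is $O_P(\{\log S(n)/n\}^{1/2})=o_P(1)$.

Integrate over $0\le u\le T|g|$. For every $g$ that selects at most $d_n$ features, this gives

$$\ell_n(g)\ge\ell(g)-k\Big\{Te_n+\sup_{|h|\le1}E(h-T)_+\Big\}|g|.$$

The supremum tends to zero as $T\to\infty$, uniformly in $p$. Hence $\ell_n(g)\ge\ell(g)-o_P(1)|g|$, uniformly over such $g$.

The ordinary uniform law of large numbers applies to the compact set that contains the population solutions. Compare a sample solution $\hat g$ with a population solution at the same $s$, and use (b). Uniformly over the solutions in the theorem, we obtain a constant $c_4$ such that

$$|\hat g|\le c_4\ \text{ with probability tending to }1,\qquad\ell(\hat g)\le v(s)+o_P(1).\tag{A.24}$$

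*Compactness.* Consider any deterministic feasible sequence $g^{(i)}$ that satisfies the constraint at $s_i$, with $|g^{(i)}|\le c_4$ and $\ell(g^{(i)})-v(s_i)\to0$. We show that $|g^{(i)}_c|\to0$ for $c\in\mathcal C$.

Rotate the irrelevant coordinates as in (b). Every subsequence then has a further subsequence along which $g^{(i)}\to g$ and $s_i\to s\in[0,\infty]$. The marker coefficients of $g$ satisfy the constraint at $s$. Shrinking the slopes of a solution at $s$, where necessary, shows that $\limsup_iv(s_i)\le v(s)$. So $\ell(g)\le v(s)$.

By (a), $g$ has no irrelevant coefficients and is a population solution. Theorem 2 gives $g_c\equiv0$ for $c\in\mathcal C$, as required.

With (A.24), this yields $\sup_{\hat g}\max_{c\in\mathcal C}|\hat g_c|\to0$ in probability. Predicting $c$ requires $\hat g_c(X)\ge1/k$. By Markov's inequality, this has conditional probability at most $k(1+r)|\hat g_c|$. $\square$
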